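# Mirror Descent Attends to the Mirror Image of the Head: Token Selection in Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent (MD) with an $\ell_p$ potential drives softmax attention toward the max-margin separator of a locally optimal token, provided it starts near that separator. We ask which token it selects when started at zero, and how the answer depends on $p$. We consider Gaussian tokens, a dense prediction head $v$, and a context length $T$ polynomially larger than the dimension $d$. For every $p>1$, MD selects the token best aligned with $\operatorname{sign}(v)|v|^{1/(p-1)}$ and keeps it for at least $\exp(d^{1/2-\varepsilon})$ iterations. For gradient descent (GD) this is the optimal token. For every other $p$ it is outscored by $T^{1-\rho^2+o(1)}$ tokens, where $\rho<1$ is explicit. Under an explicit condition, which holds for GD and for an interval of exponents below $2$, the choice is permanent and the iterates converge in direction to the corresponding max-margin solution. An arbitrarily small departure from GD therefore replaces the globally optimal limit by a spurious one.

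## 1 Introduction

An attention layer (Vaswani et al., 2017) decides which tokens of its input reach the prediction. When a single layer is trained under a fixed linear head, this decision tends to become hard, with the softmax concentrating on one token per sequence.

Tarzanagh et al. (2023a,b) explained this through the implicit bias of GD, which aligns the key-query matrix with the solution of a support vector machine (SVM) separating the selected tokens from the rest. Julistiono et al. (2026) extended the theory to MD with potential $\frac1p\|W\|_{p,p}^p$, an algorithm they call $\ell_p$-AttGD. They proved convergence to the $\ell_p$ max-margin solution of any locally optimal selection, from initializations of large norm in a narrow cone around it. They also reported better token selection on real data with $p=1.1$ than with GD.

### 1.1 Contributions

In that theory the initialization fixes the selected tokens, and $p$ only determines how they are separated. We study how $p$ determines the tokens themselves, starting from $W(0)=0$.

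**The Token Selected by $\ell_p$-AttGD.** Theorem 1 identifies the selected token exactly, for every $p>1$ and $T=d^{1/\delta}$ with any $\delta\in(0,1)$. It is the best token for the image of the head under the inverse mirror map. Proposition 1 gives its true score and rank.

**Convergence from Zero to a Max-Margin Solution.** Theorem 2 follows the trajectory for all time. It proves convergence of GD to the globally optimal direction, with distinct scores and far more tokens than dimensions. For a range of $p<2$ it proves convergence, on the same data, to a direction that is only locally optimal.

### 1.2 Additional Related Work

**Transformers Optimization.** Tarzanagh et al. (2023a,b) obtain global convergence of GD under conditions on the scores, the support tokens or the initial gradient. Vasudeva et al. (2024) prove global rates for nearly orthogonal tokens with equal non-optimal scores, and their random example takes $d=\widetilde\Omega(n^2T^2)$. Varre et al. (2026) identify the winning token when the logits are free parameters.

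Softmax attention on Gaussian tokens becomes linear for long prompts (Boursier and Boyer, 2025). This describes the first stage of our dynamics, but selection happens after that approximation fails. With one sequence, GD on attention is softmax policy gradient with linear features, which can fail even for realizable rewards (Lin et al., 2025). Theorem 2 shows that it succeeds from the uniform policy on Gaussian features.

**Implicit Bias of First-Order Methods.** Sun et al. (2022) establish the $\ell_p$ max-margin bias of MD for linear classifiers, and Jacobs and Montúfar (2026) treat mirror flow on homogeneous networks. To our knowledge, no earlier result determines which local solution MD reaches for attention.

**Proof Techniques.** We borrow the counting estimates of the random energy model (Derrida, 1981), tree expansions (Bayati et al., 2015), leave-one-out analysis (Ma et al., 2020) and the dual view of margin maximization (Ji and Telgarsky, 2021).

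## 2 Preliminaries

**Notations.** Fix $p>1$. Set $r=1/(p-1)$, $q=r+1$ and $\phi(x)=\operatorname{sign}(x)|x|^r$, applied entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{p,p}$ for the entrywise $\ell_p$ norm and $\odot$ for the entrywise product. The letters $N,N'$ denote independent standard normal variables. "W.h.p." means with probability tending to one as $T\to\infty$.

**Attention-based empirical risk minimization.** The data are $(X_i,y_i,z_i)_{i=1}^n$, with tokens $X_i\in\mathbb R^{T\times d}$, labels $y_i=\pm1$ and queries $z_i\in\mathbb R^d$. For a fixed head $v$, the objective is
$$\mathcal L(W)=\frac1n\sum_{i=1}^n l\big(y_iv^\top X_i^\top s_i\big),\qquad s_i=\operatorname{softmax}(X_iWz_i).$$

**Assumption 1.** The loss is differentiable, and $e^{-C(1+|x|)}\le -l'(x)\le e^{C(1+|x|)}$ for some $C$.

The exponential, logistic and linear losses all qualify.

**Preliminaries on mirror descent.** The potential $\frac1p\|W\|_{p,p}^p$ has gradient $\phi^{-1}(W)$, so $\ell_p$-AttGD from zero is
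$$W(k+1)=\phi\big(\phi^{-1}(W(k))-\eta\nabla\mathcal L(W(k))\big),\qquad W(0)=0.$$

**Preliminaries on attention SVM.** The score of token $X_{it}$ is $\gamma_{it}=y_iv^\top X_{it}$, and the optimal token $\mathrm{opt}_i$ maximizes it. For indices $\alpha=(\alpha_i)_{i\le n}$, let
$$W^\alpha_{\rm mm}=\arg\min_W\|W\|_{p,p}\quad\text{subject to}\quad (X_{i\alpha_i}-X_{it})^\top Wz_i\ge1\ \text{ for all } i \text{ and } t\ne\alpha_i .$$
Tokens with tight constraints are *support tokens*. The selection $\alpha$ is *locally optimal* if each $\alpha_i$ outscores the support tokens of its sequence.

**Assumption 2.** The number $n$ is fixed, $T\to\infty$, and $\log d/\log T\to\delta\in(0,1)$. The labels, queries and head are deterministic. Moreover:

1. The tokens are independent $\mathcal N(0,I_d)$ vectors.
2. The queries satisfy $\|z_i\|_q=1$, and any two of the vectors $y_iz_i$ are equal or have disjoint supports.
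3. The head is a unit vector, and $\bar v=\sqrt d\,v$ satisfies $(\log T)^{-C}\le|\bar v_j|\le(\log T)^C$. The empirical law of the $\bar v_j$ has bounded moments of every order and converges to the law of a variable $V$. The variable $|V|$ is not constant on $\{V\neq0\}$.

For $n=1$, item 2 is only a normalization. The last condition excludes flat heads, for which $\phi(v)$ is parallel to $v$.

## 3 Token Selection of Mirror Descent from Zero Initialization

### 3.1 The Selected Token

**Definition 1 (Mirror Token).** Let $u=\phi(v)/\|\phi(v)\|$. The mirror token of sequence $i$ is $\alpha_i=\arg\max_t\,y_iu^\top X_{it}$.

**Theorem 1 (Selection of the Mirror Token).** *Suppose Assumptions 1 and 2 hold, and let $p>1$ and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that w.h.p., for every stepsize $0<\eta\le d^{-p}$ and every $i$,*
$$s_{i\alpha_i}(k)\ge1-\frac1T\qquad\text{whenever}\qquad T^{C}\le\eta k\le\exp\big(d^{1/2-\varepsilon}\big).$$

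The quality of this token is governed by
$$\rho=\lim\langle u,v\rangle=\frac{\mathbb E|V|^{r+1}}{(\mathbb E|V|^{2r})^{1/2}}.$$

**Proposition 1 (Score and Rank).** *Suppose Assumption 2 holds. If $p=2$, then $\rho=1$ and $\alpha_i=\mathrm{opt}_i$. The constant $\rho$ decreases strictly as $p$ moves away from $2$ in either direction. If $p\ne2$, then w.h.p.*
$$\gamma_{i\alpha_i}=(\rho+o(1))\,\gamma_{i\,\mathrm{opt}_i},\qquad \#\{t:\gamma_{it}>\gamma_{i\alpha_i}\}=T^{1-\rho^2+o(1)}.$$

Thus GD finds the optimal tokens in polynomially many iterations, while every other member of the family stays on wrong tokens for a stretched-exponential time.

**Remark 1.** The distortion can be undone. The head $\phi^{-1}(v)/\|\phi^{-1}(v)\|$ also satisfies Assumption 2, and its mirror tokens are the optimal tokens for $v$. Training with this head makes $\ell_p$-AttGD select them throughout the time window of Theorem 1.

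### 3.2 The Limit Direction

After selection, the gradient points mostly along the selected token itself. The logits of the other tokens then drift, and a better token could overtake it. The next condition rules this out. For $\sigma\ge0$ and $N$ independent of $V$, let
$$b(\sigma)=(1-\sqrt\delta)\,\frac{\|\phi(V+\sigma N)\|_{L^2}}{\|\phi(V)\|_{L^2}},\qquad \rho(\sigma)=\frac{\mathbb E[V\phi(V+\sigma N)]}{\|\phi(V+\sigma N)\|_{L^2}}.$$

**Assumption 3.** We have $1<p\le2$ and $1-\rho^2<\delta/2$. For each $\sigma\ge0$,
$$b(\sigma)<1-\sqrt{\delta/2}\qquad\text{or}\qquad \rho(\sigma)+\sqrt{1-\rho^2}<\sqrt{1-\delta/2}.$$

**Proposition 2.** *For every $\delta$ and $V$ as in Assumption 2, there is $p_0<2$ such that Assumption 3 holds for all $p\in(p_0,2]$.*

**Theorem 2 (Convergence from Zero).** *Suppose Assumptions 1–3 hold and the queries have pairwise disjoint supports, as is automatic for $n=1$. Then w.h.p. the mirror tokens $\alpha$ are locally optimal, and for every $0<\eta\le d^{-p}$,*
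$$\lim_{k\to\infty}\frac{W(k)}{\log k}=W^\alpha_{\rm mm}.$$

The proofs follow three stages.

1. While attention is diffuse, the negative gradient is a covariance close to $v$. Hence $y_iWz_i$ grows along $u$.
2. A token whose softmax weight reaches about $1/d$ begins to reinforce its own logit. The mirror token gets there first and suppresses its competitors.
3. The dual iterate accumulates the selected token minus a mixture of the others. The main difficulty is that this mixture depends on the better tokens and might lift one of them. We confine it to a small set, using the fact that the token ranked $j$-th by logit has softmax weight at most $1/j$.

## 4 Explicit Results for Gaussian Heads

Take a uniformly random unit head, raise the magnitude of its smallest entries to $1/(\sqrt d\log T)$, and renormalize. Then $V$ is standard normal, and
$$\rho^2=\frac{2\,\Gamma(1+r/2)^2}{\sqrt\pi\,\Gamma(r+1/2)}.$$

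| $p$ | 1.1 | 4/3 | 1.5 | 1.75 | 2 | 3 |
|---|---|---|---|---|---|---|
| Fraction $\rho$ of the optimal score | 0.120 | 0.775 | 0.921 | 0.989 | 1 | 0.963 |
| Rank exponent $1-\rho^2$ | 0.986 | 0.400 | 0.151 | 0.022 | 0 | 0.073 |

Here $b(\sigma)=(1-\sqrt\delta)(1+\sigma^2)^{r/2}$ and $\rho(\sigma)=\rho/\sqrt{1+\sigma^2}$. The displayed condition in Assumption 3 becomes
$$\rho\Big(\frac{1-\sqrt\delta}{1-\sqrt{\delta/2}}\Big)^{p-1}+\sqrt{1-\rho^2}<\sqrt{1-\delta/2}.$$
Theorem 2 therefore covers $p=1.75$ with $T=d^2$. It also covers every $p\in[4/3,2]$ when $\delta$ is close enough to $1$.

## 5 Conclusion and Future Work

In long Gaussian contexts, the mirror map decides which token is selected, and only GD selects the optimal one. We have not determined the limit as $k\to\infty$ outside Assumption 3. Sparse heads, general queries, growing $n$ and trained heads also remain open. In particular, our results do not address the deep models in the experiments of Julistiono et al. (2026).

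## References

- M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. Preprint, 2025.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
- Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
- A. K. Julistiono, D. A. Tarzanagh and N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. *JMLR*, 2026. arXiv:2410.14581.
- M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.
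- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- H. Sun, K. Ahn, C. Thrampoulidis and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022.
- D. A. Tarzanagh, Y. Li, C. Thrampoulidis and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023a.
- D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023b.
- A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- B. Vasudeva, P. Deora and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

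## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations

Let $L=\sqrt{2\log T}$, and let $\Delta$ be the forward difference in $k$. We write $a\prec b$ for $|a|\le T^{o(1)}b$, uniformly in all indices, in $k$ and in $\eta$. The positive constants $c,C$ may change between lines. All w.h.p. events depend only on the data.

Besides Bernstein's inequality, we use two standard facts (Vershynin, 2018).

- *Gaussian concentration.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$.
- *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

**Reduction.** Replacing $(X_i,y_i,z_i)$ by $(y_iX_i,1,y_iz_i)$ preserves the logits, the scores and the law of the tokens. Queries with disjoint supports read and update disjoint columns of $W$. We may therefore assume $y_i=1$ and $z_i=z$ for all $i$.

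Index all tokens by $t$, and let $i$ denote the sequence containing $t$. Token $x_t$ has score $\gamma_t$, logit $h_t$ and weight $s_t$. Let $\bar\gamma_i$ be the $s$-weighted mean score of sequence $i$, and put $A_t=s_t(\gamma_t-\bar\gamma_i)$. Then $-\nabla\mathcal L=\frac1n\sum_t|l'(\bar\gamma_i)|A_tx_tz^\top$. Since $\phi(ab)=\phi(a)\phi(b)$, the iterates satisfy
$$W=w\,\phi(z)^\top,\qquad w=\frac{\phi(\theta)}{\sqrt d},\qquad h_t=\langle x_t,w\rangle,\qquad \Delta\theta=\sqrt d\sum_t\eta_iA_tx_t, \tag{1}$$
with $\theta(0)=0$ and $\eta_i=d^{(p-2)/2}\eta|l'(\bar\gamma_i)|/n$.

**Coordinates.** Let $u,u'$ be an orthonormal basis of $\operatorname{span}(u,v)$, and let $P$ project onto its orthogonal complement. Write
$$x_t=g_tu+g_t'u'+PY_t,$$
where $g_t,g_t'\in\mathbb R$ and $Y_t\in\mathbb R^d$ are independent standard Gaussians. For $p=2$, set $u'=0$ and $g'=0$. The vectors $\bar u=\sqrt du$, $\bar u'=\sqrt du'$ and $1/\bar v$ have entries $\prec1$.

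W.h.p., every token has $|g_t|,|g'_t|,|\gamma_t|\le L$, $\|x_t\|_\infty\le2L$ and $\|x_t\|\le2\sqrt d$. Hence $\eta_i=\eta\, d^{(p-2)/2}T^{o(1)}\prec d^{-3/2}$.

**Heavy and light tokens.** Let $b_0=1-\sqrt\delta$. Fix $a_0\in(b_0,1)$ with $1-a_0^2<\delta/20$. Then fix $b_1\in(b_0,a_0)$ so close to $b_0$ that
$$1+b_1^2-2a_0b_1>\delta,\qquad(1-b_1)^2>0.95\,\delta .$$
Let $\omega=T^{-c}$, with $c$ sufficiently small in terms of these constants and $\varepsilon$. In particular, $\omega\ge d^{-1/4}$.

Call $t$ *heavy* if $g_t>a_0L$, and *light* otherwise. The set $H$ of heavy tokens has $|H|\le d^{1/20}$ w.h.p. Let $\pi_i(w)$ be the softmax of $\langle x_t,w\rangle$ over the light tokens of sequence $i$. Under $\pi_i(w)$, let $\tilde x_i(w)$ be the mean token and $\Gamma_i(w)=\operatorname{Cov}(x_t,\gamma_t)\in\mathbb R^d$.

### A.2 Lemma for Analyzing the Light Tokens

**Lemma 1.** *W.h.p., for all $i$ and $\beta\in[0,b_1L]$, we have $d\|\pi_i(\beta u)\|_\infty\le\omega^2$, and the light tokens of sequence $i$ satisfy $\sum_te^{\beta g_t}=(1+o(1))Te^{\beta^2/2}$. If also $|\langle x_t,w\rangle-\beta g_t|\le\xi\le1$ for all light $t$, then*
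$$\|\tilde x_i(w)-\beta u\|+\|\Gamma_i(w)-v\|+\|\nabla\Gamma_i(w)\|_{\rm op}\prec\omega+\xi .$$

*Proof.* It suffices to treat $\beta\in T^{-1}\mathbb Z$. For a monomial $Q$ of degree at most three, consider
$$T^{-1}e^{-\beta^2/2}\sum_{t\text{ light}}e^{\beta g_t}Q(g_t,g'_t),$$
restricted to sequence $i$ and truncated to $|g_t|,|g_t'|\le3L$. Each term is $\prec T^{2a_0b_1-b_1^2-1}\le\omega^3/d$. By exponential tilting, the mean differs from $\mathbb EQ(\beta+N,N')$ by $\prec T^{-(a_0-b_1)^2}$. Bernstein's inequality puts the sum within $\omega$ of $\mathbb EQ(\beta+N,N')$. Taking $Q=1$ proves the first two claims.

Condition on $(g,g')$ and let $a=\pi_i(\beta u)\odot Q(g,g')$. Then $d\|a\|_\infty\prec\omega^2$ and $d\|a\|^2\prec\omega^2$. Bernstein's inequality and a net of the sphere give, with probability $1-2e^{-d}$,
$$\Big\|\sum_ta_tY_t\Big\|+\Big\|\sum_ta_t(Y_tY_t^\top-I)\Big\|_{\rm op}\le C\big(\sqrt d\|a\|+d\|a\|_\infty\big)\prec\omega .$$

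Now take a unit vector $y$, $j\le1$ and $j'\le2$. Expanding $x_t$ in coordinates shows that the $\pi_i(\beta u)$-mean of $\gamma_t^j\langle x_t,y\rangle^{j'}$ differs by $\prec\omega$ from the same moment of $\mathcal N(\beta u,I)$. Passing to $\pi_i(w)$ multiplies each weight by $1+O(\xi)$, which adds an error $\prec\xi$.

The quantities $\langle\tilde x_i,y\rangle$, $\langle\Gamma_i,y\rangle$ and $y^\top\nabla\Gamma_i\,y$ are first, second and third cumulants, and are polynomials in these moments. Their Gaussian values are $\beta\langle u,y\rangle$, $\langle v,y\rangle$ and $0$. ∎

### A.3 Lemmas for Analyzing the Perturbation Expansion

Euclidean bounds do not control individual logits, so we expand the perturbation in vectors whose entries we can bound.

Let $U$ be a set of tokens of bounded size. Let $G$ have rows $Y_t/\sqrt d$ for the light tokens $t\notin U$. A *weight* is a vector $a=d\,\pi_i(\beta u)\odot g^j\odot g'^{j'}$ indexed by these tokens, with $\beta\in T^{-1}\mathbb Z\cap[0,b_1L]$. By Lemma 1, $\|a\|_1\prec d$ and $\|a\|_\infty\prec\omega^2$.

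The *$U$-trees* are the vectors in $\mathbb R^d$ generated by three rules.

- **(R1)** The vectors $\bar u$, $\bar u'$, $1/\bar v$ and $x_t$ for $t\in H\setminus U$ are trees. So is the entrywise product of two trees.
- **(R2)** For a weight $a$, the vector $\omega^{-1}G^\top a$ is a tree.
- **(R3)** For a weight $a$ and trees $f_1,\dots,f_j$ with $j\ge1$, the vector $G^\top(a\odot Gf_1\odot\cdots\odot Gf_j)$ is a tree.

The size of a tree is the number of factors in its expression, counted with multiplicity. There are polynomially many trees of bounded size, and none involves $Y_t$ for $t\in U$.

**Lemma 2.** *W.h.p., for every $U$ and every $U$-tree $f$ of bounded size,*
$$\|f\|_\infty\prec1,\qquad\|Gf\|_\infty\prec1,\qquad|\langle x_t,f\rangle|\prec\sqrt d\quad(t\in U).$$

*Proof.* Condition on $(g,g')$ and the heavy tokens. An even power of an entry of $f$ or $Gf$ is a sum over labelings of a rooted bipartite tree, with the root label fixed. Each of its $E$ edges carries an entry of $G$. Coordinate vertices carry factors $\prec1$, and non-root token vertices carry weights. Each token leaf, which comes from (R2), carries an extra $\omega^{-1}$.

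By Wick's formula, the expectation is a sum over pairings of the edges. A pairing contributes $d^{-E/2}$ and identifies the endpoints of paired edges. The quotient graph is connected and has at most $E/2$ edges, so it has at most $E/2$ vertex classes besides that of the root.

Summing the label of a coordinate class gives $\prec d$. Summing the label of a token class with $m$ members gives $\prec d\,\omega^{2(m-1)}$. The only edge of a token leaf is paired with an edge at a different token vertex. A class with $j\ge1$ leaves therefore has $m\ge\max(2,j)$, so $2(m-1)\ge j$ and its factors $\omega^{-1}$ are absorbed. A leaf in the root class contributes $\prec\omega^2\omega^{-1}$.

Every fixed moment is thus $\prec1$. Markov's inequality and a union bound give the first two claims. The third follows because $f$ is independent of $Y_t$ and $\|f\|\prec\sqrt d$. ∎

Let $\mathcal C_U$ denote the linear combinations of $U$-trees of bounded size whose coefficients have $\ell_1$ norm $\prec\omega$. The size bound and the $T^{o(1)}$ factor may grow between occurrences. This happens boundedly many times, and they never depend on $k$ or $\eta$. The class $\mathcal C_U$ is convex. It is also preserved by $P$, since $f-Pf=d^{-1}\langle\bar u,f\rangle\bar u+d^{-1}\langle\bar u',f\rangle\bar u'$.

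**Lemma 3.** *On the events of Lemmas 1 and 2, let $e\in\mathcal C_U$, and let $\tau>0$ satisfy $\beta:=\tau^r\|\phi(\bar v)\|/\sqrt d\le b_1L$. Put $w=\tau^r\phi(\bar v+e)/\sqrt d$. Then $|\langle x_t,w\rangle-\beta g_t|\prec\omega$ whenever $t$ is light or lies in $U$, and*
$$\operatorname{dist}\big(\sqrt d(\Gamma_i(w)-v),\,\mathcal C_U\big)\prec\omega^2 .$$

*Proof.* We have $\phi(\bar v+e)=\phi(\bar v)\odot(1+e/\bar v)^r$ and $\|e/\bar v\|_\infty\prec\omega$. Truncate the binomial series at a large fixed order, and round $\beta$ down to $\beta'\in T^{-1}\mathbb Z$. This gives $\sqrt dw=\beta'\bar u+D+O(T^{-10})$ with $D\in\mathcal C_U$. For light $t\notin U$,
$$\xi_t:=\langle x_t,D\rangle/\sqrt d=d^{-1}\langle\bar u,D\rangle g_t+d^{-1}\langle\bar u',D\rangle g_t'+(GPD)_t .$$
Lemma 2 now gives the bound on the logits, including those in $U$.

By Lemma 1, $\sqrt d(I-P)(\Gamma_i(w)-v)$ is a combination of $\bar u,\bar u'$ with coefficients $\prec\omega$. Each light token in $U$ contributes $\prec\omega^2$ in norm to $\sqrt dP\Gamma_i(w)$. Up to a negligible error, the other light tokens contribute
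$$(1+o(1))\,PG^\top\big(d\,\pi_i(\beta'u)\odot(\gamma-\langle v,\tilde x_i(w)\rangle)\odot e^{\xi}\big),$$
where the prefactor is a scalar. Truncate the exponential series at a large fixed order. Terms with no factor $GPD$ are (R2) trees with coefficients $\prec\omega$. The other terms are combinations of (R3) trees with total coefficient $\prec\omega$. ∎

### A.4 Lemma for Analyzing $\ell_p$-AttGD

Let $m_i$ be the softmax mass of the light tokens of sequence $i$. Starting from zero, define
$$\Delta\tau=\sum_i\eta_im_i,\qquad\Delta\lambda_t=d\,\eta_iA_t,\qquad\Delta\Lambda_t=d\,\eta_i|A_t|\qquad(t\in H).$$
Also put
$$\beta=\frac{\tau^r\|\phi(\bar v)\|}{\sqrt d},\qquad\Lambda_t^*(k)=\max_{1\le k'\le k}\frac{\Lambda_t(k')}{\tau(k')},\qquad\kappa=\frac1d\sum_j\phi'(\bar v_j).$$
Note that $c\le\kappa\prec1$.

Within sequence $i$ we have $\sum_tA_t=0$, so $\sum_tA_tx_t=m_i\Gamma_i(w)+\sum_{t\in H}A_t(x_t-\tilde x_i(w))$. Summing (1) over time gives
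$$\frac\theta\tau=\bar v+f+R+\sum_{t\in H}\frac{\lambda_t}{\sqrt d\,\tau}x_t, \tag{2}$$
where
$$f(k)=\frac{\sqrt d}{\tau(k)}\sum_{k'<k}\sum_i\eta_im_i\big(\Gamma_i(w(k'))-v\big),\qquad R(k)=-\frac{\sqrt d}{\tau(k)}\sum_{k'<k}\sum_{t\in H}\eta_iA_t\,\tilde x_i(w(k')).$$

**Lemma 4.** *W.h.p., at every $k\ge1$ with $\beta\le b_1L$ and $\sum_{t\in H}\Lambda_t^*\le\omega\sqrt d$, the following hold.*

- *(a) $\|R\|\prec\omega$, $\|\theta/\tau-\bar v\|_\infty\prec\omega$, and $|h_t-\beta g_t|\prec\omega$ for light $t$.*
- *(b) $\operatorname{dist}(f,\mathcal C_U)\prec\omega+\omega^{1/2}\sum_{t\in U\cap H}\Lambda_t^*$ for every $U$ of bounded size.*
- *(c) $|h_t-\beta g_t-\kappa\tau^{r-1}\lambda_t|\prec\omega+\omega^{1/2}\Lambda^*_t$ for heavy $t$.*

*Proof.* The hypotheses also hold at all earlier positive times. We use induction, assuming only that the last two quantities in (a) were at most $\omega^{1/2}$ at those times. The $T^{o(1)}$ factors therefore do not accumulate. Lemma 1 gives $\|R(k')\|\prec\omega$ and $\|f(k')\|\prec\sqrt d$ for $k'\le k$.

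Fix $U$. Let $e_U\in\mathcal C_U$ be the last sum in (2) with the tokens of $U$ omitted, and let $\Lambda_U=\sum_{t\in U\cap H}\Lambda^*_t(k)$. For $1\le k'\le k$, define approximations by $f^0(k')=0$ and
$$w^j(k')=\tau(k')^r\,\phi\big(\bar v+e_U(k')+f^j(k')\big)/\sqrt d,\qquad w^j(0)=0 .$$
Here $f^{j+1}(k')\in\mathcal C_U$ is chosen within distance $\prec\omega^2$ of the average defining $f(k')$, with $w^j$ in place of $w$ and with the same averaging weights. Lemma 3 and convexity allow this choice.

Let $E_j=\max_{1\le k'\le k}\|f(k')-f^j(k')\|$. Near the entries of $\bar v$, the map $\phi$ has Lipschitz constant $\prec1$. Hence $\sqrt d\,\|w(k')-w^j(k')\|\prec E_j+\omega+\Lambda_U$ for $k'<k$. On the segment between these two points, Lemma 1 gives $\|\nabla\Gamma_i\|_{\rm op}\prec\omega^{1/2}$. Therefore
$$E_{j+1}\prec\omega^{1/2}(E_j+\omega+\Lambda_U)+\omega^2 .$$
After a bounded number $J$ of rounds, $E_J\prec\omega+\omega^{1/2}\Lambda_U$, which is (b).

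For $U=\emptyset$, the vector $\theta/\tau$ is within Euclidean distance $\prec\omega$ of $\bar v+e_U+f^J$. Lemmas 2 and 3 then give (a), which closes the induction.

For (c), take $U=\{t\}$. Lemma 3 gives $|\langle x_t,w^J\rangle-\beta g_t|\prec\omega$. Moreover,
$$\theta/\tau-(\bar v+e_U+f^J)=\frac{\lambda_t}{\sqrt d\,\tau}x_t+e',\qquad\|e'\|\prec\omega+\omega^{1/2}\Lambda_t^* .$$
Apply the mean value theorem in each coordinate. The intermediate derivatives differ from $\phi'(\bar v_j)$ by $\prec\omega$. Bernstein's inequality gives $|d^{-1}\sum_j\phi'(\bar v_j)x_{tj}^2-\kappa|\prec d^{-1/2}$ for all $t$, and (c) follows. ∎

## Appendix B. Proof of Theorem 1

Within a given sequence, write $\alpha$ for the mirror token and $m=m_i$.

**Step 1: extreme values.** By the standard asymptotics of Gaussian order statistics, w.h.p.
$$g_\alpha\ge L-\frac{2\log L}L,\qquad g_\alpha-g_t\ge\frac1{L\log L}\quad(t\ne\alpha).$$
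Call $t$ *close* if $g_\alpha-g_t\le(\log L)/L$. The expected number of tokens with $g_t\ge L-3(\log L)/L$ is $O(L^3)$. Since $g'$ is independent of $g$, w.h.p. every close token has $|g'_t|\le\sqrt L$. In particular, $\gamma_\alpha=(\rho+o(1))L$.

**Step 2: the diffuse stage.** Let $\tau_0$ be the value of $\tau$ at which $\beta=b_0L/2$, and let $k_0$ be the first time with $\tau\ge\tau_0$. We claim that $\Lambda_t^*\le\omega$ for all heavy $t$, up to and including $k_0$.

If this holds at $k<k_0$, Lemma 4 gives $h_t=\beta g_t+o(1)$ for all $t$. The same is trivially true at $k=0$. By Lemma 1, $s_t/m\le2T^{-(1-b_0/2)^2}$. Since $(1-b_0/2)^2>\delta$,
$$\Delta\Lambda_t\le2Ld\,(s_t/m)\,\Delta\tau\le\omega\,\Delta\tau ,$$
which proves the claim. Also $m\ge1/2$ before $k_0$, so $\eta k_0\le T^C$.

**Step 3: the competition.** Let $K=\kappa\tau_0^{r-1}=T^{o(1)}$, so that $K\tau_0\ge cL$. For $k\ge k_0$, set $\chi_t=K(\Lambda_t(k)-\Lambda_t(k_0))$ and $\chi=\chi_\alpha$. Then
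$$\Lambda_t^*\le\omega+\chi_t/(K\tau_0),\qquad\Delta\chi_t=o(1). \tag{3}$$
Let $k_*$ be the first time at which $\beta>b_1L$ or some sequence has $\chi>d^{(1-\varepsilon)/2}$. For $k_0\le k<k_*$, the ratio $\varkappa=(\tau/\tau_0)^{r-1}$ lies in $[c_1,1/c_1]$ for a constant $c_1>0$. Put $\epsilon_*=b_0/(12\log L)$ and
$$F(\chi)=\int_0^\chi\big[(1-2\epsilon_*)e^{-c_1\epsilon_*x/2}+d^{-0.8}\big]dx .$$
Then $F(\chi)\le(1-\epsilon_*)\chi$, and $F(\chi)=O(\log L)$ for $\chi\le\sqrt d$.

We prove by induction that, in every sequence, $A_\alpha>0$ and $\chi_t\le F(\chi)$ for heavy $t\ne\alpha$. Suppose the bound holds at $k<k_*$ and $A_\alpha>0$ on $[k_0,k)$. By (3), Lemma 4 applies and gives
$$|h_\alpha-\beta g_\alpha-\varkappa\chi|\le\omega^{1/3}(1+\chi),\qquad h_t\le\beta g_t+\varkappa\chi_t+\omega^{1/3}(1+\chi_t). \tag{4}$$

For heavy $t\neq\alpha$, it follows that $s_t/m\le T^{-(1-b_1)^2+o(1)}\le d^{-0.9}$. These tokens have total mass $o(m)$. By Lemma 1, the light tokens have mean score at most $(\rho b_1+o(1))L$. Hence
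$$1-s_\alpha\le2m,\qquad cLm\le\gamma_\alpha-\bar\gamma_i\le4Lm, \tag{5}$$
and so $A_\alpha>0$.

*Case $m<1/2$.* Here $s_\alpha\ge1/3$, so $|A_t|/A_\alpha\le Cs_t/m\le d^{-0.8}$.

*Case $m\ge1/2$.* Here $\gamma_\alpha-\bar\gamma_i\ge cL$, and we claim that
$$e^{-\beta(g_\alpha-g_t)}\,\frac{|\gamma_t-\bar\gamma_i|}{\gamma_\alpha-\bar\gamma_i}\le1-4\epsilon_* .$$
For close $t$, the two factors are at most $e^{-b_0/(2\log L)}$ and $1+O(L^{-1/2})$. For the other tokens, they are at most $L^{-b_0/2}$ and $O(1)$. This proves the claim. By (4),
$$h_\alpha-h_t\ge\beta(g_\alpha-g_t)+c_1\epsilon_*\chi/2-2\omega^{1/3},$$
so $|A_t|/A_\alpha\le(1-3\epsilon_*)e^{-c_1\epsilon_*\chi/2}$.

Since $\Delta\chi=o(1)$, both cases give $\Delta\chi_t\le F(\chi+\Delta\chi)-F(\chi)$. The induction is complete.

**Step 4: $\beta$ stalls.** Let $b'=(b_0+b_1)/2$, so that $(1-b')^2<\delta$. At times $k<k_*$ with $\beta\ge b'L$, Lemma 1 and (4) give
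$$m/s_\alpha\le T^{(1-b')^2+o(1)}e^{-c\chi}\le\omega d\,e^{-c\chi}.$$
By (5), $1/s_\alpha\le1+2m/s_\alpha$ and $\Delta\chi\ge cLKd\,\eta_ims_\alpha$. Hence
$$\eta_im\prec(d^{-1}+\omega e^{-c\chi})\,\Delta\chi .$$
Summing over these times and over the sequences, $\tau$ increases by $\prec\omega$ in total. So $\beta(k)\le b'L+o(1)$ for all $k\le k_*$, and only a large $\chi$ can trigger $k_*$.

**Step 5: timing.** For $k_0\le k<k_*$, Lemma 1 and (4) give
$$\log(m/s_\alpha)=-(\varkappa+o(1))\chi+O(\log T). \tag{6}$$
By (5), $\max(m,s_\alpha)\ge1/3$ and $\Delta\chi\asymp LKd\,\eta_ims_\alpha$. Therefore
$$\eta T^{-C}e^{-C\chi}\le\Delta\chi\le\eta T^Ce^{-c\chi}.$$

The upper bound gives $e^{c\chi}\le1+T^C\eta k$, so $\eta k_*>\exp(d^{1/2-\varepsilon})$. The lower bound gives $e^{C\chi}\ge T^{-C}\eta(k-k_0)$. Thus $k_*$ is finite, and $\chi$ exceeds any prescribed multiple of $\log T$ once $\eta k$ exceeds a suitable power of $T$. From then until $k_*$, (5) and (6) give $1-s_\alpha\le1/T$. ∎

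## Appendix C. Proof of Theorem 2

### C.1 Change of Variables

The sequences evolve separately, so we treat one of them. Let $a_*=\sqrt{1-\delta/2}$. We have $\rho(\sigma)\ge0$, $\rho(\sigma)\to0$ as $\sigma\to\infty$, and $\sqrt{1-\rho^2}<a_*$. By compactness, there is $c_0\in(0,1/10)$ such that every $\sigma\ge0$ satisfies
$$b(\sigma)\le1-\sqrt{\delta/2}-c_0\qquad\text{or}\qquad\rho(\sigma)+\sqrt{1-\rho^2}\le a_*-c_0 . \tag{7}$$

Run Appendix B with $\varepsilon=1/4$ and $b_1\le(1+c_0/4)b_0$. Let $k_1$ be the first time with $\chi\ge L^3$. At that time $1-s_\alpha\le T^{-10}$, by (5) and (6). Put $\tau_1=\tau(k_1)$ and $\bar f=f(k_1)+R(k_1)$. By (3) and Lemma 4,
$$\|\bar f\|_\infty\prec\omega,\qquad\operatorname{dist}(\bar f,\mathcal C_U)\prec\omega^{1/2}\quad\text{for every }U\text{ of bounded size}. \tag{8}$$

From now on, token indices exclude $\alpha$ unless stated otherwise. By (1) and (2), for $k\ge k_1$,
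$$\theta=\tau_1\Big(\bar v+\bar f+\sigma x_\alpha-\sum_t\mu_tx_t\Big),\qquad\Delta\mu_t=\frac{\sqrt d\,\eta_1}{\tau_1}s_t(\bar\gamma-\gamma_t),\qquad\Delta\sigma=\sum_t\Delta\mu_t . \tag{9}$$
At $k_1$ we have $\sigma>0$, and $\mu$ is supported on $H$. Also $\|\mu(k_1)\|_\infty=o(d^{-1/2})$, by (3) and $\chi_t=O(\log L)$.

Define
$$\nu=\frac\mu{1+\sigma},\qquad\zeta_\sigma=\frac{\bar v+\sigma x_\alpha}{1+\sigma},\qquad u_\sigma=\frac{\phi(\zeta_\sigma)}{\|\phi(\zeta_\sigma)\|},\qquad\beta_\sigma=\frac{\tau_1^r\|\phi(\bar v+\sigma x_\alpha)\|}{\sqrt d}.$$
Let $g_t(\sigma)=\langle x_t,u_\sigma\rangle$ and $\hat h_t=h_t/\beta_\sigma$. The effect of the other tokens on $\hat h_t$ is
$$\xi_t=\frac{\big\langle x_t,\ \phi\big(\zeta_\sigma+\frac{\bar f}{1+\sigma}-\sum_{t'\ne t}\nu_{t'}x_{t'}\big)-\phi(\zeta_\sigma)\big\rangle}{\|\phi(\zeta_\sigma)\|}.$$

Fix a small constant $\epsilon>0$. Define the level of a token, its envelope, and the set of rivals by
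$$a_t=\min\big\{1,\ \sup_\sigma g_t(\sigma)_+/L\big\},\qquad\bar\nu_t=T^{a_t^2-1+13\epsilon},\qquad B=\{t:\gamma_t\ge\gamma_\alpha-1\}.$$
Call $\nu$ *admissible* if $\|\nu\|_1\le2$ and $\|\nu\|_\infty\le L^2/\sqrt d$.

### C.2 Lemmas for Analyzing the Remaining Tokens

All statements below are uniform in $\sigma\ge0$. The quantities involved have polynomial Lipschitz constants in $\sigma/(1+\sigma)$, so a union bound over a polynomial grid suffices.

Concentration over coordinates, with a union bound over the possible indices $\alpha$, gives w.h.p.
$$\frac{\|\phi(\zeta_\sigma)\|}{\sqrt d}=\Big\|\phi\Big(\frac{V+\sigma N}{1+\sigma}\Big)\Big\|_{L^2}+o(1)\asymp1,\qquad\langle u_\sigma,v\rangle=\rho(\sigma)+o(1).$$
Since $r\ge1$, we also have $\|\phi'(\zeta_\sigma)\odot(x_\alpha-\bar v)\|\le C\sqrt d$. Hence the curve $u_\sigma$ has bounded length.

**Lemma 5.** *W.h.p., the following hold.*

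- *(a) For each $a\in[0,a_*]$, at least $T^{1-a^2-o(1)}$ tokens have $g_t(\sigma)\ge aL$.*
- *(b) $\sum_t\bar\nu_t\le T^{14\epsilon}$, and $g_t(\sigma)\le(1+o(1))L$ for all $t$.*
- *(c) $|B|\le\sqrt d$, and $g_t(\sigma)\le(\rho(\sigma)+\sqrt{1-\rho^2}+o(1))L$ for $t\in B$.*

*Proof.* Given $\alpha$ and $x_\alpha$, the other tokens are independent Gaussians conditioned on $\max_tg_t<g_\alpha$. W.h.p. this conditioning event has probability at least $1/L$. It therefore suffices to prove the claims for unconditioned tokens, with polynomially small failure probability.

Part (a) is a Chernoff bound. Because the curve has bounded length, $\mathbb E\sup_\sigma g_t(\sigma)=O(1)$. Gaussian concentration then gives $\mathbb P(\sup_\sigma g_t(\sigma)\ge aL)\le T^{-a^2+o(1)}$. Thus $\mathbb ET^{a_t^2}\le T^{o(1)}$, and (b) follows.

For (c), we have $\mathbb E|B|\le T^{1-\rho^2+o(1)}$ and $1-\rho^2<\delta/2$. The process $g_t(\sigma)-\langle u_\sigma,v\rangle\gamma_t$ is independent of $\gamma_t$, and its supremum obeys the same tail bound. A union bound over $B$, together with $\gamma_t\le L$, finishes the proof. ∎

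**Lemma 6.** *There is $c\in(0,1)$ such that, with $\iota=\omega^c$, the following hold w.h.p.*

- *(a) For admissible $\nu$, the vector $y=\sum_t\nu_tx_t$ satisfies $\|y\|\prec d^{1/4}$ and $\|y\|_\infty\prec1$. At most $L^3$ of its entries exceed $1/2$ in magnitude.*
- *(b) Suppose $\|\vartheta-\zeta_\sigma\|\le\omega^{1/2}\sqrt d$ and $\|\vartheta\|_\infty\prec1$. For all $t,t'$, including $\alpha$, the sum $d^{-1}\sum_j\phi'(\vartheta_j)x_{tj}x_{t'j}$ is $\asymp1$ if $t=t'$, and is $O(\iota)$ otherwise.*

*Proof.* (a) We have $\|y\|_\infty\le4L$ and
$$\|y\|^2\le4d\|\nu\|_1\|\nu\|_\infty+4\max_{t\ne t'}|\langle x_t,x_{t'}\rangle|\prec\sqrt d .$$
Let $m=\lfloor2\sqrt d/L^2\rfloor$ and $j=\lceil L^3\rceil$. Every admissible $\nu$ is a convex combination of vectors with $m$ nonzero entries, each equal to $\pm2/m$. For one such vector, a fixed signed sum of $j$ entries of $y$ exceeds $j/2$ with probability at most $e^{-jm/32}$. There are at most $(2T)^m(2d)^j$ choices, so w.h.p. no such sum exceeds $j/2$. Convexity extends this to all admissible $\nu$.

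(b) The function $\phi'$ is constant if $r=1$, and locally Hölder of order $\min(r-1,1)$ otherwise. By Jensen's inequality, replacing $\vartheta$ by $\zeta_\sigma$ at a nearby grid point costs $O(\iota)$. For fixed indices $\alpha,t,t'$, the resulting sum has independent terms and deviates from its mean by $\prec d^{-1/2}$. The mean is zero for $t\ne t'$ and $\asymp1$ for $t=t'$. ∎

Lemma 6(b) applies to every coordinatewise mean value used below. In particular, for admissible $\nu$,
$$\hat h_t=g_t(\sigma)+\xi_t-\kappa_t\sqrt d\,\nu_t,\qquad\kappa_t\asymp1 . \tag{10}$$

**Lemma 7.** *There are $C$, independent of $\epsilon$, and $M=M(\epsilon)$ such that the following hold w.h.p. for all admissible $\nu$.*

- *(a) $|\xi_t|\le CL$ for all $t$, and at most $M$ tokens have $|\xi_t|>\epsilon L$.*
- *(b) If $\sum_t(|\nu_t|-\bar\nu_t)_+\le\epsilon$, then $|\xi_t|\le C\sqrt\epsilon\,L$ for all $t$.*

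*Proof.* Fix $U$ of bounded size. In $|U|^{-1}\sum_{t\in U}\xi_t$ we make four changes, each of which costs $o(1)$.

1. Set $\nu_t=0$ for $t\in U$. By Lemma 6(b), this costs $O(L^2\iota)$.
2. Replace $\bar f$ by a nearest $f_U\in\mathcal C_U$. By (8), this costs $\prec\omega^{1/2}$.
3. Replace $y=f_U/(1+\sigma)-\sum_t\nu_tx_t$ by its entrywise clipping $\hat y$ to $[-1,1]$. By Lemma 6(a), this costs $\prec d^{-1/2}$.
4. In the left slot of the inner product, resample the components of $x_t$ in $\operatorname{span}(u,v)$. Since $\|y\|\prec\omega\sqrt d$, this costs $\prec\omega$.

The result is
$$\frac{\langle Z,\ \phi(\zeta_\sigma+\hat y)-\phi(\zeta_\sigma)\rangle}{\sqrt{|U|}\,\|\phi(\zeta_\sigma)\|}.$$
Condition on $(g,g')$ and on $Y_t$ for all tokens outside $U$. Then $Z$ is a standard Gaussian vector, while $\alpha$, $\zeta_\sigma$, $\mathcal C_U$ and $(\bar\nu_t)_{t\notin U}$ are fixed. We bound the supremum over $f_U\in\mathcal C_U$ and over the relevant class of $\nu$.

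The map $y_j\mapsto\phi(\zeta_{\sigma,j}+\hat y_j)$ has Lipschitz constant at most $\ell_j=r(1+|\zeta_{\sigma,j}|)^{r-1}$. By Sudakov–Fernique, the expected supremum of the numerator is at most $\mathbb E\sup\langle Z,\ell\odot y\rangle$. There are polynomially many trees, so $f_U$ contributes $\prec\omega\sqrt d$. W.h.p. $\|\ell\odot x_t\|\le C\sqrt d$ for all $t$. The remaining contribution is therefore at most
$$C\sqrt d\;\mathbb E\sup_\nu\sum_t\nu_tN_t,$$
where the $N_t$ are centered Gaussians of variance at most one.

Over all admissible $\nu$, the last expectation is $O(L)$. Over the class in (b), we have
$$\sum_t\nu_tN_t\le8\sqrt\epsilon L+\sum_t\bar\nu_t\big(|N_t|-4\sqrt\epsilon L\big)_++\epsilon\max_t|N_t| .$$
The middle term has mean at most $T^{14\epsilon-16\epsilon}$, so the expectation is $O(\sqrt\epsilon L)$.

The normalized supremum has Lipschitz constant $\prec\omega$ in $Z$. It exceeds its mean by $1$ with probability at most $e^{-T^c}$, which allows a union bound over $U$ and $\sigma$. The same bounds hold with the opposite sign. Taking $|U|=1$ proves (b) and the first part of (a). For larger $U$ the average is at most $CL/\sqrt{|U|}+O(1)$ in magnitude. Taking $|U|>C^2/\epsilon^2$ proves the second part. ∎

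### C.3 The Selection Is Permanent

We show by induction that, for every $k\ge k_1$,
$$\nu\text{ is admissible},\qquad\min_t\nu_t\ge-d^{-1/2},\qquad\sum_t(|\nu_t|-\bar\nu_t)_+\le\epsilon,\qquad1-s_\alpha\le T^{-10}, \tag{11}$$
and that $\sigma$ increases. The conditions hold at $k_1$. Assume they hold on $[k_1,k]$, and put $\tilde s_t=s_t/(1-s_\alpha)$. Steps 1 and 2 apply at every time in this interval.

**Step 1: weights are bounded by ranks.** Let $0\le a\le a_*-\epsilon$, so that $1-a^2>\delta/2$. From the tokens in Lemma 5(a), discard the at most $2\sqrt d+M$ with $\nu_t>d^{-1/2}$ or $\xi_t<-\epsilon L$. By (10), at least $T^{1-a^2-o(1)}$ tokens have $\hat h_t\ge(a-2\epsilon)L$. Hence every $t$ satisfies
$$\tilde s_t\le T^{a^2-1+o(1)}\exp\big(\beta_\sigma(\hat h_t-(a-2\epsilon)L)\big). \tag{12}$$

**Step 2: rivals are negligible.** By (10), (11) and Lemma 7(b), $\hat h_t\le g_t(\sigma)+C\sqrt\epsilon L$. Let $t\in B$, and take $\epsilon$ small in terms of $c_0$.

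If the second alternative in (7) holds, Lemma 5(c) makes the exponent in (12) negative for $a=a_*-c_0/2$. Then $\tilde s_t\le T^{a^2-1+o(1)}$.

If the first alternative holds, then $\beta_\sigma=bL$ with $b\le b(\sigma)b_1/b_0+o(1)\le1-\sqrt{\delta/2}-c_0/2$. Taking $a=b$ in (12) and using Lemma 5(b) gives $\tilde s_t\le T^{-(1-b)^2+C\sqrt\epsilon}$.

In both cases $\tilde s_t\le d^{-1/2}T^{-c}$, so $\sum_{t\in B}\tilde s_t\le T^{-c}$. Tokens outside $B$ have $\bar\gamma-\gamma_t\ge1/2$. Thus $\sum_t\tilde s_t(\bar\gamma-\gamma_t)\ge1/3$, and (9) gives
$$0<\Delta\sigma\le T^{-10},\qquad|\Delta\mu_t|\le6L\tilde s_t\,\Delta\sigma,\qquad\Delta\mu_t\ge0\ \ (t\notin B),\qquad\|\Delta\mu\|_1\le(1+o(1))\Delta\sigma . \tag{13}$$
Summing over time shows that, at $k+1$, we have $\|\nu\|_1\le2$, $\min_t\nu_t\ge-d^{-1/2}$, and $|\nu_t|=o(d^{-1/2})$ on $B$.

**Step 3: no coefficient is large.** Whenever $\nu_t\ge L^2/(2\sqrt d)$, (10) and Lemma 7(a) give $\hat h_t\le-L$. Then (12) with $a=0$ gives $\tilde s_t\le T^{-1+o(1)}$. Sum (13) from the last time at which $\nu_t$ was below this threshold. This gives
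$$\nu_t(k+1)\le\frac{L^2}{2\sqrt d}+T^{-1+o(1)},$$
so $\nu(k+1)$ is admissible.

**Step 4: the envelope.** Let $\varsigma=(d\iota)^{-1/2}\le\omega$. Split the steps into consecutive windows over which $1+\sigma$ grows by a factor between $1+\varsigma$ and $1+2\varsigma$. The last window may be shorter.

Write $\xi_t$ in terms of $\sigma$ and $\mu$, by homogeneity of $\phi$. Its numerator then changes only through the coefficients of $x_\alpha$ and of $x_{t'}$ for $t'\ne t$. By Lemma 6(b) and (13), $\xi_t$ varies by $O(\sqrt d\,\iota\varsigma+L\varsigma)=o(1)$ within a window. So at most $M$ tokens ever have $\xi_t>2\epsilon L$ in a given window. Call them *exceptional* for that window.

By admissibility, an exceptional token gains at most $2L^2(1+\sigma_{\rm end})/\sqrt d$ in $\mu_t$ during its window, where $\sigma_{\rm end}$ is the final value of $\sigma$ there. Summing the geometric series over windows, all exceptional gains total at most
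$$\frac{CML^2(1+\sigma)}{\sqrt d\,\varsigma}=o(1+\sigma).$$

Now let $t\notin B$. If $a_t>a_*-6\epsilon$, then $\bar\nu_t\ge T^{-\delta/2+\epsilon}\ge|\nu_t|$. Otherwise, whenever $t$ is not exceptional, (10) gives $\hat h_t\le(a_t+3\epsilon)L$. Then (12) with $a=a_t+5\epsilon$ gives $\tilde s_t\le T^{a_t^2-1+10\epsilon+o(1)}$, and (13) gives $0\le\Delta\mu_t\le\bar\nu_t\,\Delta\sigma$.

The initial values and the tokens of $B$ contribute $o(1)$ to $\|\nu\|_1$. Therefore $\sum_t(|\nu_t|-\bar\nu_t)_+=o(1)$ at $k+1$.

**Step 5: the margins increase.** By Step 2, $\Delta\mu_t\ge-o(\Delta\sigma)$ for every $t$. Lemma 6(b) and (13) then give
$$\Delta(h_\alpha-h_t)\asymp\tau_1^r\sqrt d\,(1+\sigma)^{r-1}\Delta\sigma>0 . \tag{14}$$
So $s_\alpha$ increases, and (11) holds at $k+1$.

### C.4 The Limit

Now fix the data and $\eta$, and let $k\to\infty$. Constants may depend on both.

Let $\mathfrak m=\min_t(h_\alpha-h_t)>0$. By (9) and Step 2, $\Delta\sigma\asymp e^{-\mathfrak m}$. If $\sigma$ were bounded, so would $\mathfrak m$ be, and $\Delta\sigma$ would be bounded below. Hence $\sigma\to\infty$. By (14), $\mathfrak m\asymp\sigma^r$ and $c\le\Delta e^{\mathfrak m}\le C\mathfrak m$. Thus
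$$\mathfrak m/\log k\to1 . \tag{15}$$

For large $\sigma$, the second alternative in (7) holds. By Steps 1 and 2, every $t\in B$ then satisfies
$$h_t\le\max_{t'}h_{t'}-\beta_\sigma,\qquad\text{with }\beta_\sigma\asymp\log k . \tag{16}$$

Let $w_*$ minimize $\|w\|_p$ subject to $\langle x_\alpha-x_t,w\rangle\ge1$ for all $t$. This is feasible because $\mathfrak m>0$. With $\pi_t=\Delta\mu_t/\Delta\sigma$, we have
$$\Delta\theta=\tau_1\Delta\sigma\sum_t\pi_t(x_\alpha-x_t),\qquad\sum_t\pi_t=1 .$$
By (13) and (16), the negative $\pi_t$ tend to zero. Hence $\langle\theta,w_*\rangle\ge(1-o(1))\tau_1\sigma$.

Next, (13) gives $|\pi_t|\le6L\exp(h_t-\max_{t'}h_{t'})$. Therefore
$$\sum_t\pi_t(h_\alpha-h_t)\le\mathfrak m+O(1)\le\frac{\|w\|_p}{\|w_*\|_p}+O(1).$$
The gradient of $\|\cdot\|_q$ at $\theta$ is $w/\|w\|_p$, which depends continuously on the direction of $\theta$. The steps are bounded and $\|\theta\|\to\infty$. Summing the increments of $\|\theta\|_q$ thus gives
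$$\|\theta\|_q\le(1+o(1))\,\tau_1\sigma/\|w_*\|_p .$$

The two estimates show that $\langle\theta,w_*\rangle/(\|\theta\|_q\|w_*\|_p)\to1$. By compactness and the equality case of Hölder's inequality, $w/\|w\|_p\to w_*/\|w_*\|_p$. With (15), this yields $w/\log k\to w_*$. By (16), no token of $B$ is a support token, so $\alpha$ is locally optimal.

Finally, Hölder's inequality in each row shows that $w\phi(z)^\top$ is the matrix of least $\ell_{p,p}$ norm with $Wz=w$, and its norm is $\|w\|_p$. The SVM splits over the disjoint supports of the queries. Summing over the sequences gives $W(k)/\log k\to W^\alpha_{\rm mm}$. ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $p=2$ we have $u=v$. By Assumption 2, the function $\Psi(s)=\log\mathbb E|V|^s$ is strictly convex on $(0,\infty)$. We have
$$\frac{d}{dr}\log\rho=\Psi'(r+1)-\Psi'(2r),$$
which is positive for $r<1$ and negative for $r>1$. This proves the monotonicity.

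Step 1 of Appendix B gives $\gamma_{i\alpha_i}=(\rho+o(1))L$, while $\gamma_{i\,\mathrm{opt}_i}=(1+o(1))L$. For each fixed $a\in(0,1)$, w.h.p. $T^{1-a^2+o(1)}$ scores exceed $aL$. Letting $a$ approach $\rho$ from both sides gives the rank. ∎

*Proof of Proposition 2.* For $p=2$ we have $\rho=1$ and $b(\sigma)\rho(\sigma)=1-\sqrt\delta$. With $s=\sqrt{\delta/2}$,
$$(1-s)\sqrt{1-s^2}\ge1-s-s^2(1-s)\ge1-\tfrac54s>1-\sqrt\delta .$$
So one of the two alternatives in Assumption 3 holds for each $\sigma$, and the second holds at $\sigma=\infty$. Both are open conditions in $(p,\sigma)$, and $[0,\infty]$ is compact. Assumption 3 therefore persists for $p$ slightly below $2$. ∎
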